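# Neutralizing Information Design in Optimal Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has one good, and her buyers have i.i.d. binary values with prior mean $p$. Each buyer learns about his value from an independent private signal. Chen and Yang (2023) computed the seller-worst revenue, the lowest optimal revenue of a seller who knows the signal distributions. We consider a seller who knows neither these distributions nor that they are identical. We ask whether one dominant-strategy auction without subsidies can secure the seller-worst revenue, and whether it can make expected revenue independent of the information altogether. With two buyers, an explicit auction secures this revenue for every $p$, although no second-price auction with a random reserve does. A two-buyer auction that earns exactly this revenue under every information structure exists if and only if $p\le 1/2$. With three or more buyers, the seller-worst revenue can be secured when $p$ is sufficiently small. Strong duality fails, however, at and above the prior where the seller-worst virtual values turn positive, and also slightly below it. We leave the intermediate priors open.

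***Keywords***— information design; optimal auction; revenue guarantee; seller-worst information; strong duality.

## 1 Introduction

Suppose that a seller offers one good to buyers who are unsure what it is worth to them. Each value is $0$ or $1$, with mean $p$, and an information designer gives each buyer an independent private signal about his own value. If the seller knows the signal distributions, she runs the optimal auction of Myerson (1981). Chen and Yang (2023) find the lowest revenue $V$ to which the designer can hold such a seller. They also show that the designer gains nothing by informing different buyers differently.

In this paper, we ask whether the seller can make the designer irrelevant. She commits to one dominant-strategy auction, knowing only $p$ and that the signals are independent. One buyer may be an expert while another knows nothing. We say that the auction *secures* $V$ if it earns at least $V$ under every information structure. We call it *neutral* if its expected revenue is the same under all of them.

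With one buyer, a random posted price secures the seller-worst revenue of Roesler and Szentes (2017); see Carrasco et al. (2018) and Du (2018). A neutral mechanism, however, earns nothing. With two buyers whose signals are known to be identically distributed, a second-price auction with a random reserve earns at least $V$ (Bachrach and Talgam-Cohen, 2022; Chen and Yang, 2022; Zhang, 2022). These are the results closest to ours. For three or more i.i.d. buyers, Suzdaltsev (2022) finds the best deterministic reserve, and Bachrach and Talgam-Cohen (2022) find the best random one.

Asymmetric information is harmless to a seller who observes it, so one might expect the symmetry assumption to be harmless too. It is not. With two buyers, no second-price auction with a random reserve secures $V$ once the signal distributions may differ. We construct another auction that does, for every $p$. Only the higher bidder can win it, but his probability of winning depends on both bids.

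When $p\le 1/2$, this auction is neutral. It earns exactly $V$ under full disclosure, under no disclosure, and under every other pair of signal distributions. Bachrach and Talgam-Cohen (2022) observe that their auction does not make the adversary indifferent, and trace this to the fact that revenue is quadratic in the common distribution. Indifference is nevertheless possible outside the second-price format. The threshold is sharp: for $p>1/2$, no neutral two-buyer auction without subsidies earns $V$.

With three or more buyers, strong duality itself depends on the prior. We construct an auction that secures $V$ when $p$ is sufficiently small. On the other hand, Chen and Yang (2023) identify a cutoff $p_s$ above which all seller-worst virtual values are positive. We show that the best revenue guarantee is strictly below $V$ for every $p\ge p_s$, and also for $p$ slightly below $p_s$. The reason is that securing $V$ requires the seller sometimes to keep the good when all bids are high, whereas positive virtual values require her always to sell. With three buyers $p_s\approx0.367$, and $p_s$ tends to zero as the number of buyers grows. Thus, for any fixed prior, strong duality fails in all sufficiently large auctions. Table 1 collects the results.

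**Table 1.** Dominant-strategy auctions without subsidies, against independent signals.

| Buyers | Prior | Can $V$ be secured? | By a neutral auction? |
|---|---|---|---|
| $n=1$ | all $p$ | Yes (known) | No |
| $n=2$ | $p\le1/2$ | Yes | Yes |
| $n=2$ | $p>1/2$ | Yes | No |
| $n\ge3$ | $p<p_1$ | Yes | Not determined |
| $n\ge3$ | $p>p_2$, where $p_2<p_s$ | No | No |

Other work on robust auctions gives the seller different knowledge. Koçyiğit et al. (2020), who also use highest-bidder lotteries, and Che (2022) fix the means and allow arbitrary correlation. Brooks and Du (2021) prove strong duality for common values. Bachrach et al. (2026) prove it for i.i.d. or arbitrarily correlated values when the seller knows the expected highest or second-highest value. Tang and Wang (2026) allow independent, non-identical values, but their seller knows the whole distribution of an order statistic.

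Our argument rests on one observation. Expected revenue is affine in each buyer's signal distribution, and a multi-affine function with an interior minimum is constant. An auction that secures $V$ must therefore be neutral near the seller-worst distribution. This turns the revenue guarantee into an equation. We solve it by making the total payment a constant plus one zero-mean bet on each buyer's signal. We obtain the impossibility result by studying the same equation where all signals are close to $1$.

Section 2 sets up the model and Section 3 states the results. Section 4 proves them, with three lemmas deferred to Appendix A. Section 5 discusses second-price auctions and correlated signals. Section 6 concludes.

## 2 Model

The seller's value for the good is zero. The buyers are $N=\{1,\dots,n\}$, with $n\ge2$ unless stated otherwise. Their values $v_i\in\{0,1\}$ are i.i.d. with mean $p\in(0,1)$. We write $\bar p=1-p$.

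### 2.1 Information structure

We identify buyer $i$'s signal with his posterior mean $x_i\in[0,1]$, and write $y_i=1-x_i$. Since values are binary, a signal distribution is feasible exactly when its mean is $p$. An *information structure* is a product $\mathbf G=G_1\times\cdots\times G_n$ of feasible distributions, which need not be equal.

### 2.2 Auction design problem

An *auction* consists of Borel allocation probabilities $q_i(x)\ge0$ with $\sum_iq_i\le1$, and expected payments $t_i(x)\ge0$. Truthful reporting must be a dominant strategy and must give nonnegative utility at every $x\in[0,1]^n$. By the standard characterization, $q_i$ is nondecreasing in $x_i$ and
$$u_i(x):=x_iq_i(x)-t_i(x)=\int_0^{x_i}q_i(\xi,x_{-i})\,d\xi .$$
Let $w=1-\sum_iq_i$ be the probability that the seller keeps the good. Then
$$g(x):=1-\sum_it_i(x)=w(x)+\sum_i\big(y_iq_i(x)+u_i(x)\big).\tag{1}$$

Write $\mathrm{Rev}(\mathbf G)$ for the auction's expected revenue. Its *guarantee* is $\inf_{\mathbf G}\mathrm{Rev}(\mathbf G)$. The *maxmin revenue* $\underline V$ is the supremum of the guarantees of all auctions. The *seller-worst revenue* $V$ is the minimum over $\mathbf G$ of the optimal revenue. Clearly $\underline V\le V$, and *strong duality* means that $\underline V=V$.

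### 2.3 The seller-worst benchmark

Let
$$\psi(\theta)=\theta+(1-\theta)\log(1-\theta)=\sum_{j\ge2}\frac{\theta^j}{j(j-1)}.$$
For $k\in[0,p)$, define $\theta\in(0,1)$ by $(1-k)\psi(\theta)=\bar p$, and put $a=k+(1-k)(1-\theta)$. Let $G^k$ be the truncated Pareto distribution on $[a,1]$ with
$$\Pr(x_i\ge z)=\frac{a-k}{z-k},\qquad z\in[a,1].$$
Its mean is $p$, so $a<p$. It has an atom of size $1-\theta$ at $1$, and density at least $1-\theta$ on $(a,1)$. Its virtual value $\varphi$ equals $k$ below $1$ and equals $1$ at $1$. The optimal revenue under the i.i.d. structure $\mathbf G^k$ is therefore
$$R(k,p)=1-(1-k)\theta^n=1-\bar p\,\theta^n/\psi(\theta).$$
Myerson's formula gives, for every auction and with expectations under $\mathbf G^k$,
$$R(k,p)-\mathrm{Rev}(\mathbf G^k)=\sum_i\mathbb E\,u_i(a,x_{-i})+\mathbb E\Big[\max_i\varphi(x_i)-\sum_i\varphi(x_i)q_i(x)\Big].\tag{2}$$

We use the following result of Chen and Yang (2023, Theorems 1 and 3).

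**Benchmark.** *$V=R(k_s,p)$, where $k_s=0$ if $n=2$. If $n\ge3$, let $\theta_s$ be the unique root in $(0,1)$ of $n\psi(\theta)=\theta\psi'(\theta)$, and let $p_s=1-\psi(\theta_s)$. Then $k_s=0$ for $p\le p_s$, and $k_s=1-\bar p/\psi(\theta_s)>0$ for $p>p_s$.*

Unless another $k$ is specified, $\theta$ and $a$ refer to $k=k_s$. They are continuous in $p$, and so is $V$. When $k_s=0$, we write
$$M(z)=z(1-\log z)-p,\qquad L=\log(1/a).$$
In that case $M(a)=0$, $\theta=1-a$, $p=a(1+L)$, and $V=1-\theta^n$.

## 3 Main results

We begin with two buyers. For $z\in(0,1]$, define
$$F(z)=\frac{2z-z^2-V}{2M(z)},\qquad f(z)=F(z)-zF'(z).$$
The singularity at $z=a$ is removable, and $f$ extends continuously to $z=0$. Put
$$K=\max\Big\{\frac{V}{2p^2},\ \frac{2\bar p-\theta^2}{2\bar p^{\,2}}\Big\},\qquad \hat f(z)=\max\{f(z),K(p-z)\},$$
$$\hat\tau(x_1,x_2)=V+(x_1-p)\hat f(x_2)+(x_2-p)\hat f(x_1).\tag{3}$$
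Throughout, ties are broken in favor of the lowest index.

**Theorem 1.** *Let $n=2$ and $p\in(0,1)$. There is an auction in which the higher bidder pays $\max\{\hat\tau(x_1,x_2),0\}$, and the other bidder receives and pays nothing. This auction secures $V$. Hence $\underline V=V$.*

Each of the last two terms in (3) is a fair bet on one buyer's signal, with a stake set by the other's signal. The revenue claim is therefore immediate. The content of the theorem is that these payments can be collected truthfully with only one good to allocate.

**Theorem 2.** *Let $n=2$. A neutral auction with revenue $V$ exists if and only if $p\le1/2$. In that case $\hat f=f$, and the auction of Theorem 1 is neutral.*

For example, let $p=1/2$, so that $V\approx0.3385$. Without disclosure, both buyers bid $1/2$ and the seller collects $V$. With full disclosure, she collects $1$ if both values are high, $2V-1/2$ if exactly one is high, and $0$ otherwise. The average is again $V$.

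**Theorem 3.** *For each $n\ge3$ there are thresholds $0<p_1\le p_2<p_s$ such that:*

*(i) if $p<p_1$, some auction secures $V$;*

*(ii) if $p>p_2$, then $\underline V<V$.*

Part (ii) remains true if subsidies are allowed, since removing the rebates $u_i(0,x_{-i})$ preserves incentives and raises revenue. The "only if" part of Theorem 2 does use our assumption that $t_i\ge0$.

## 4 Outline of the solution

We proceed in three steps.

1. We express allocations in terms of payments (Lemma 1), and derive an equation that any auction securing $V$ must satisfy (Lemma 2).
2. For two buyers, we check that the payments (3) are monotone and need at most one good.
3. For more buyers, we show that the equation forces the seller to withhold the good (Lemma 4). We then construct a solution for small $p$, where withholding is free.

### 4.1 Preliminary lemmas

**Lemma 1.** *Let each $t_i$ be Borel and nondecreasing in $x_i$, with $t_i(0,x_{-i})=0$. Define $q_i(0,x_{-i})=0$ and*
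$$q_i(x)=\frac{t_i(x)}{x_i}+\int_0^{x_i}\frac{t_i(\xi,x_{-i})}{\xi^2}\,d\xi\qquad(x_i>0).\tag{4}$$
*If $\sum_iq_i\le1$ everywhere, then $(q,t)$ is an auction.*

*Proof.* Suppress $i$ and $x_{-i}$. For $0<x<x'$, monotonicity of $t$ gives
$$q(x')-q(x)\ge t(x)\Big(\frac1{x'}-\frac1x+\int_x^{x'}\xi^{-2}d\xi\Big)=0.$$
The utility $xq(x)-t(x)=x\int_0^xt(\xi)\xi^{-2}d\xi$ is locally absolutely continuous, tends to $0$ at $0$, and has derivative $q$ almost everywhere. ∎

Conversely, every auction satisfies (4). With one buyer, neutrality makes $t$ affine, and hence linear. The integral in (4) then diverges unless $t=0$. This explains the first row of Table 1.

For a given auction, define
$$U_i(x_{-i})=u_i(1,x_{-i}),\qquad D_i(x)=\int_{x_i}^1\big(q_i(\xi,x_{-i})-q_i(x)\big)\,d\xi .$$
Here $U_i$ is the rent of the highest type, and $D_i$ measures how much the allocation responds to higher bids. Note that $D_i=U_i-u_i-y_iq_i$ and $0\le D_i\le\min\{y_i,U_i\}$. Let
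$$\rho(x)=w+\sum_i\frac{y_i}{\bar p}\,U_i-\sum_iD_i-(1-V)\prod_i\frac{y_i}{\bar p}.\tag{5}$$

**Lemma 2.** *If an auction has guarantee $V-\gamma$, then $\big|\int_B\rho\,dx\big|\le C\gamma$ for every box $B\subset(a,1)^n$. The constant $C$ does not depend on the auction or on $B$. For fixed $n$, it can be chosen uniformly over $p$ in a compact subset of $(0,1)$.*

*Proof.* See Appendix A.1. ∎

In particular, an auction that secures $V$ has $\rho=0$ almost everywhere on $(a,1)^n$.

### 4.2 The case with $n=2$

Here $V=2a-a^2$. Since $2e^L-1>(1+L)^2$, we have $V>p^2$.

**Lemma 3.** *The function $f$ is continuously differentiable on $[0,1]$, and $f'$ is positive and convex. Its boundary values are*
$$f(0)=\frac V{2p},\quad f'(0)=\frac V{2p^2},\quad f(1)=\frac{\theta^2}{2\bar p},\quad f'(1)=\frac{1-f(1)}{\bar p}.$$
*Moreover, $K=f'(0)$ if $p\le1/2$ and $K=f'(1)$ otherwise. In both cases $f'\le K$ and $f(a)\ge K(p-a)$.*

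*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1.* Let $\tau$ be given by (3) with $f$ in place of $\hat f$. We write $x$ for the higher bid and $z$ for the lower one.

*Step 1: two identities.* For $z\in(0,1]$, let
$$\mathbb E_zh=z\Big(h(1)+\int_z^1h(\xi)\xi^{-2}d\xi\Big).$$
Then $\mathbb E_z1=1$ and $\mathbb E_z(\xi-p)=M(z)$. Also $\mathbb E_zf=F(z)$, because $(F/z)'=-f/z^2$ and $F'(1)=0$. Using $z-p=M-zM'$ and $2MF=2z-z^2-V$, we obtain
$$\mathbb E_z\tau(\cdot,z)=V+Mf+(z-p)F=V+2MF-z(MF)'=z.\tag{6}$$
Put $X=z-p$ and $\ell=\log(1/z)$, so that $M-X=z\ell$. Substituting $Mf=z-V-XF$ from (6) gives
$$M^2\tau(z,z)=\big(M-(1-z)X\big)^2-\theta^2(M-X)^2=z^2\big[(\ell+X)^2-\theta^2\ell^2\big].$$
Now $\ell+X-\theta\ell=z-a-a\log(z/a)\ge0$. By continuity, $\tau(z,z)\ge0$ for all $z\in[0,1]$.

*Step 2: monotonicity.* By Lemma 3, the increasing function $f(z)-K(p-z)$ has a zero $z^*\in[0,a]$. Thus $\hat f(z)=K(p-z)$ below $z^*$, and $\hat f=f$ above it. For almost every $x\ge z$,
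$$\partial_x\hat\tau(x,z)=\hat f(z)+(z-p)\hat f'(x).$$
If $z\ge p$, both terms are nonnegative. If $z<p$, the sum is at least $\hat f(z)-K(p-z)\ge0$. Also $\hat\tau(0,0)=V-2Kp^2\le0$. The proposed payments are therefore nondecreasing in own bid and vanish at bid $0$.

*Step 3: feasibility.* Under (4), the losing bidder has allocation $0$. The winner's allocation is at most its value at $x=1$, namely
$$Q(z)=\hat\tau(1,z)^++\int_z^1\hat\tau(\xi,z)^+\xi^{-2}d\xi .$$
We show that $Q(z)\le1$. For $z\le z^*$ we have $\hat\tau(z,z)=V-2K(p-z)^2$. This is nonpositive at $0$ and, by Step 1, nonnegative at $z^*$. Let $z_0\in[0,z^*]$ be its zero.

Suppose that $z\ge z_0$ and $z>0$. Steps 1 and 2 give $\hat\tau(\cdot,z)\ge0$ on $[z,1]$, so
$$zQ(z)=V+M(z)\hat f(z)+(z-p)\,\mathbb E_z\hat f .$$
If $z\ge z^*$, this equals $z$ by (6). If $z<z^*$, it is at most $z$, because $\hat f\ge f$ while $M(z)$ and $z-p$ are negative. The case $z=z_0=0$ follows by Fatou's lemma.

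Now suppose that $z<z_0$. Then $K>f'(0)$, so $K=f'(1)$. For $x\le z_0$ we have $\hat\tau(x,z)=V-2K(p-x)(p-z)\le0$. For $x\ge z_0$ and any $z'\le z^*$,
$$\hat\tau(x,z')=V-(p-z')\big[\hat f(x)-K(x-p)\big].$$
The bracket is nonincreasing in $x$. At $x=1$ it equals $\theta^2/\bar p-1$, which is nonnegative because $\bar p=\psi(\theta)\le\theta^2$. Hence $\hat\tau(x,z)\le\hat\tau(x,z_0)$, and $Q(z)\le Q(z_0)\le1$.

By Lemma 1 we have an auction. Its revenue is at least $\mathbb E\hat\tau=V$ under every information structure. ∎

*Proof of Theorem 2.* If $p\le1/2$, then $Kp=f(0)$. Hence $z^*=0$, $\hat f=f$, and $\hat\tau=\tau\ge0$. Revenue is always $\mathbb E\tau=V$.

Let $p>1/2$, and suppose that a neutral auction earns $V$. Averaging it with its mirror image, we may assume that it is symmetric. It is optimal under $\mathbf G^0$, so (2) gives $w(1,1)=0$, $u_1(a,1)=0$, and $q_1(\xi,1)=0$ for almost every $\xi\in(a,1)$. Thus $g(1,1)=0$.

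Let $\delta_x$ denote the unit mass at $x$. The signed measure $\delta_x-\frac{x-p}{\bar p}\delta_1$ has total mass $(1-x)/\bar p$. It is a linear combination of feasible distributions. Indeed, for $x\le p$ it is a multiple of one, and for $x>p$ it equals
$$\Big(\delta_x+\frac{x-p}p\,\delta_0\Big)-\frac{x-p}{\bar p}\Big(\delta_1+\frac{\bar p}p\,\delta_0\Big).$$
By neutrality, $g-(1-V)$ integrates to zero against any product of two such measures. With $h(x)=g(1,x)$, this says that
$$g(x_1,x_2)=\frac{x_1-p}{\bar p}h(x_2)+\frac{x_2-p}{\bar p}h(x_1)+(1-V)\frac{y_1y_2}{\bar p^{\,2}}.\tag{7}$$

Since $g(0,0)=1$, we get $h(0)=(1-V-\bar p^{\,2})/(2p\bar p)$. A buyer who bids $0$ pays nothing, and payments increase in own bid, so $g(x,0)\ge g(1,0)=h(0)$. By (7), this means that
$$h(x)\le\kappa(1-x),\qquad\kappa=\frac{\bar p^{\,2}+(2p-1)(1-V)}{2p^2\bar p}.$$
The fraction would equal $1$ if $V$ were $p^2$. Since $V>p^2$ and $p>1/2$, we have $\kappa<1$.

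Consider the square $[1-\varepsilon,1]^2$. By (1), $u_1(1,x_2)\le h(x_2)\le\kappa y_2$. The integral of $q_1$ over the square is therefore at most $\kappa\varepsilon^2/2$, and the same holds for $q_2$. By (1) and (7), $w\le g=O(\varepsilon)$ on the square. Integrating $w+q_1+q_2=1$ gives $1\le\kappa+O(\varepsilon)$, a contradiction. ∎

### 4.3 The case with $n\ge3$: high priors

When all signals are near $1$, the equation $\rho=0$ forces the rents $U_i$ to be small. If the good is always sold there, small rents require allocations that respond sharply to bids. But the equation also says that this response, $\sum_iD_i$, equals $w$ up to second-order terms. The next lemma makes the conflict precise.

**Lemma 4.** *Fix $n\ge2$ and a compact set of priors in $(0,1)$. There is $c_0>0$ such that, at each of these priors, every auction with guarantee $V-\gamma$ satisfies*
$$\eta:=\gamma+\int_{(p,1)^n}w\,dx\ \ge\ c_0 .$$

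*Proof.* We use the coordinates $y_i$, and write $\langle\cdot\rangle$ for the average over a specified box. Take $\varepsilon>0$ with $2\sqrt\varepsilon<\bar p$ for all the priors considered, and let
$$Y_0=(\varepsilon,2\varepsilon),\qquad Y_1=(\sqrt\varepsilon,2\sqrt\varepsilon),\qquad Y_2=\Big(\bar p+\frac{p-a}2,\,1-a\Big).$$
Constants $C$ are independent of $\varepsilon$, while constants $C_\varepsilon$ may depend on it. Both are uniform over the priors and the auctions.

*Step 1: rents are small.* Let $B$ be a box for $y_{-i}$ whose sides are $Y_0$ or $Y_1$, and let $d$ be the largest endpoint of these sides. Since $D_i\le U_i$ and $D_j\le y_j$, on $Y_2\times B$ we have
$$\rho\ge\frac{p-a}{2\bar p}\,U_i-Cd .$$
By Lemma 2, $\langle U_i\rangle\le Cd+C_\varepsilon\eta$ on $B$.

*Step 2: allocations respond little.* Consider the box where $y_i\in Y_1$ and $y_j\in Y_0$ for all $j\ne i$. By (5),
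$$D_i\le w+\sum_jy_jU_j/\bar p-\rho.$$
On this box, Step 1 gives $\langle y_jU_j\rangle\le C\varepsilon^{3/2}+C_\varepsilon\eta$ for every $j$, including $j=i$. The averages of $w$ and $-\rho$ are at most $C_\varepsilon\eta$. Hence $\langle D_i\rangle\le C\varepsilon^{3/2}+C_\varepsilon\eta$.

*Step 3: the good is rarely sold.* On the same box, monotonicity of $q_i$ gives
$$D_i\ge\varepsilon\big(q_i(1-\varepsilon,x_{-i})-q_i(x)\big),\qquad U_i\ge\sqrt\varepsilon\,q_i(x).$$
Therefore
$$\langle q_i(1-\varepsilon,x_{-i})\rangle\le\frac{\langle D_i\rangle}{\varepsilon}+\frac{\langle U_i\rangle}{\sqrt\varepsilon}\le C\sqrt\varepsilon+C_\varepsilon\eta .$$
On $Y_0^n$ we have $q_i(x)\le q_i(1-\varepsilon,x_{-i})$. Averaging $w+\sum_iq_i=1$ over $Y_0^n$ yields $1\le C\sqrt\varepsilon+C_\varepsilon\eta$. Fix $\varepsilon$ with $C\sqrt\varepsilon\le1/2$, and take $c_0=1/(2C_\varepsilon)$. ∎

*Proof of Theorem 3(ii).* Take an auction with guarantee $V-\gamma$, and any $k\in(0,p)$ with its associated $\theta=\theta(k,p)$. The right side of (2) is at least $k\,\mathbb Ew$. Hence
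$$\int_{(p,1)^n}w\,dx\le\frac{R(k,p)-V+\gamma}{k(1-\theta)^n}.\tag{8}$$
If $p>p_s$, choose $k=k_s$, so that $R(k,p)=V$. Then (8) and Lemma 4 bound $\gamma$ away from zero, uniformly over auctions. Thus $\underline V<V$.

Next, let $c_0$ be the constant of Lemma 4 for a compact neighborhood of $p_s$. Since $\theta_s$ is a critical point of $\theta^n/\psi(\theta)$, we have $R(k,p_s)-R(0,p_s)=o(k)$. We can therefore fix a small $k>0$ such that
$$\frac{R(k,p)-V}{k(1-\theta)^n}<\frac{c_0}2$$
at $p=p_s$. By continuity, the inequality also holds for all $p$ near $p_s$. At these priors, (8) and Lemma 4 again bound $\gamma$ away from zero. ∎

### 4.4 The case with $n\ge3$: low priors

Let $p<p_s$, so that $k_s=0$. We again build the total payment from $V$ and fair bets. If some bid exceeds a cutoff $b$, only the highest bidder pays. Otherwise, the buyers share the good. A fixed cutoff may violate monotonicity, so we average over cutoffs.

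Write $X_j=x_j-p$. For $S\subset N$ and $z\in(a,1]$, put
$$P_S(\lambda)=\prod_{j\in S}(1-\lambda X_j),\qquad r=\frac1{M(z)},\qquad s=\frac{1-z}{M(z)},\qquad \alpha(z)=\theta r-s=\frac{z-a}{M(z)}.$$
Define two functions of $z$ and $x_{-i}$:
$$I_i(z)=\theta^n\int_0^{r}P_{N\setminus i}(\lambda)\,d\lambda-\int_0^{s}P_{N\setminus i}(\lambda)\,d\lambda,$$
$$\omega_i(z)=\int_0^1\prod_{j\ne i}\big[(1-\sigma)(1-sX_j)+\sigma\theta(1-rX_j)\big]\,d\sigma .$$
They satisfy
$$V+\sum_iX_iI_i(z)=P_N(s)-\theta^nP_N(r)=\sum_i\big(a+\alpha(z)X_i\big)\omega_i(z).\tag{9}$$
The first equality follows from $\sum_iX_iP_{N\setminus i}=-P_N'$. The second follows by differentiating in $\sigma$ the product of the brackets over all $j\in N$, and integrating from $0$ to $1$. Also, $M-zM'=z-p$ gives
$$-zMr'=1-r(z-p),\qquad -zMs'=1-s(z-p).\tag{10}$$
Consequently, at $z=x_i$ the expressions in (9) equal $x_iM(x_i)I_i'(x_i)$.

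Let $\beta=aL^3$, and take $p$ small enough that $p<\beta<1/2$. For $b\in[\beta,2\beta]$ and $z_i=\max_{j\ne i}x_j$, define the stakes
$$f_i^b(x_{-i})=\begin{cases}I_i(z_i),&z_i>b,\\ I_i(b)-\big(\alpha(b)-1/L\big)\omega_i(b),&z_i\le b,\end{cases}$$
and let $\tau^b(x)=V+\sum_iX_if_i^b(x_{-i})$. Payments $t^b$ are as follows.

- If all bids are at most $b$, then (9) and $p=a+aL$ give $\tau^b=\sum_i(x_i-a)\omega_i(b)/L$. Buyer $i$ pays $t_i^b=(x_i-a)^+\omega_i(b)/L$.
- Otherwise, the highest bidder pays $\tau^b$ and the others pay nothing.

Fix $i$ and $x_{-i}$. When $i$ is the highest bidder in the second case, he pays
$$T(x_i)=V+X_if_i^b+\sum_{j\ne i}X_jI_j(x_i).$$
We regard $T$ as a function on $[\max\{b,z_i\},1]$.

**Lemma 5.** *Fix $n\ge3$. There are $c,C>0$ such that the following hold for all sufficiently small $p$, all $b\in[\beta,2\beta]$, and all $x_{-i}$:*

*(a) $T'\ge c/L$;*

*(b) if $z_i>b$, then $T(z_i)>0$;*

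*(c) if $z_i\le b$, then $1/2\le\omega_i(b)\le2$ and $T(b)\ge(b-a)\omega_i(b)/L-Cp$.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 3(i).* Let $t_i$ be the average of $t_i^b$ over $b$ uniform on $[\beta,2\beta]$. Since $\sum_it_i^b\ge\tau^b$ and $\mathbb E\tau^b=V$, these payments yield at least $V$ under every information structure. They vanish at $x_i=0$. We check the remaining hypotheses of Lemma 1, taking $c\le1/2$.

*Monotonicity.* Let $b\ne z_i$. By Lemma 5, $t_i^b(\cdot,x_{-i})$ is nondecreasing, with one possible exception: when $b>z_i$, it may jump down at $b$ by at most $Cp$. Away from this jump, its slope on $(\max\{a,z_i\},1)$ is at least $c/L$. Averaging over $b$ spreads the jumps inside that interval, with density at most $Cp/\beta=O(L^{-2})$. This is below $c/L$ for small $p$, so $t_i$ is nondecreasing.

*Feasibility.* Formula (4) is linear in the payments. It therefore suffices to show that $\sum_iq_i^b\le1$ for each $b$, where $q^b$ is obtained from $t^b$ by (4). If all bids are at most $b$, then
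$$\sum_iq_i^b=\sum_i\omega_i(b)\frac{\log^+(x_i/a)}L\le\frac{2n\log(2L^3)}L,$$
which is below $1$ for small $p$.

Otherwise, only the highest bidder $i$ has a nonzero allocation. Define $\phi(x)=M(x)\big(I_i(x)-f_i^b\big)$. By (9) and (10),
$$T(x)=xM(x)I_i'(x)-(x-p)\big(I_i(x)-f_i^b\big)=x\phi'(x)-\phi(x).$$
At $x=\max\{b,z_i\}$, the value $\phi(x)$ agrees with $x\int_0^xt_i^b\,\xi^{-2}d\xi$. Indeed, both are zero if $z_i>b$, and both equal
$$\omega_i(b)\big(b\log(b/a)-b+a\big)/L$$
if $z_i\le b$. Since $(\phi/x)'=T/x^2$, formula (4) gives $q_i^b=\phi'(x_i)$.

Now $x\phi''=T'>0$, so $q_i^b\le\phi'(1)=M(1)I_i'(1)$. The last quantity is (9) evaluated at $z=x_i=1$. There $s=0$ and $1-rX_i=0$, so it equals $1$. ∎

## 5 Discussion

### 5.1 Second-price auctions with a random reserve

Lemma 2 shows why the auction that solves the two-buyer i.i.d. problem cannot solve ours.

**Corollary 1.** *For $n=2$ and any $p\in(0,1)$, no second-price auction with a common random reserve secures $V$.*

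*Proof.* Let $H$ be the reserve distribution, and suppose that the auction secures $V$. On $\{a<x_2<x_1<1\}$ we have, almost everywhere,
$$\rho=0,\qquad w=1-H(x_1),\qquad U_1=\int_{x_2}^1H,\qquad U_2=D_2=\int_{x_1}^1H,$$
and $D_1$ depends only on $x_1$. For fixed $x_1$, every term of (5) other than $y_1U_1/\bar p$ is affine in $x_2$. Hence $U_1$ is affine, and $H$ equals a constant $h$ on $(a,1)$. Then
$$\rho=1-h-hy_1+\Big(\frac{2h}{\bar p}-\frac{1-V}{\bar p^{\,2}}\Big)y_1y_2 .$$
This polynomial is nonzero for every $h$, a contradiction. ∎

### 5.2 Correlated signals

Our constructions use independence only to make the bets fair, and a weaker condition suffices.

**Corollary 2.** *Let $n=2$, or let $n\ge3$ and $p<p_1$. The auctions constructed above earn at least $V$ under every joint distribution on $[0,1]^n$ such that $\mathbb E[x_i\mid x_{-i}]=p$ for all $i$. If $n=2$ and $p\le1/2$, the revenue is exactly $V$.*

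*Proof.* Each bet is $x_i-p$ times a bounded function of $x_{-i}$, so it has mean zero. ∎

When values are private, in the sense that $x_i=\mathbb E[v_i\mid x]$, the condition says that the other buyers' signals reveal nothing about $v_i$. In the cases covered by Corollary 2, correlation of this kind cannot push the seller's optimal revenue below the independent benchmark.

## 6 Conclusion

Asymmetric information cannot lower the worst-case revenue of a seller who observes the information structure. For a seller who must choose a dominant-strategy auction in advance, the benchmark may be out of reach. With two buyers she can always secure it, and when $p\le1/2$ she can make her expected revenue independent of the information at no cost. With three or more buyers she can secure it at sufficiently low priors, but not when the seller-worst virtual values are positive.

Several questions remain. We have not determined what happens between $p_1$ and $p_2$, the value of $\underline V$ when duality fails, or the best neutral revenue with two buyers and $p>1/2$. Our impossibility proof perturbs the buyers' distributions separately, so it makes no claim about a seller who knows that they are identical.

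## Appendix A: Omitted proofs

### A.1 Proof of Lemma 2

Write $G=G^{k_s}$ and $B=\prod_iB_i$. Define
$$\Delta g(x)=\sum_{S\subset N}(-1)^{|S|}\Big(\prod_{i\in S}\frac{x_i-p}{\bar p}\Big)\,g(1_S,x_{-S}),$$
where $(1_S,x_{-S})$ replaces the signals in $S$ by $1$.

*Step 1: revenue is nearly constant near $G$.* Let
$$\mu_i=\mathrm{Leb}|_{B_i}-\Big(\int_{B_i}\frac{\xi-p}{\bar p}\,d\xi\Big)\delta_1 .$$
Then $\int(\xi-p)\,d\mu_i=0$. Moreover, $\mu_i=h_iG$ with $|h_i|\le C_0:=1/(\bar p(1-\theta))$. Put $\bar h_i=\int h_i\,dG$ and $e_i=(h_i-\bar h_i)/(2C_0)$. The measures $G_i^\pm=(1\pm e_i)G$ are feasible distributions, and
$$\mu_i=(\bar h_i/2+C_0)\,G_i^++(\bar h_i/2-C_0)\,G_i^- .$$

Each of the $2^n$ structures $\prod_iG_i^\pm$ yields revenue at least $V-\gamma$. Their average is the i.i.d. structure with marginal $G$, which yields at most $V$. Hence each of these revenues is within $2^n\gamma$ of $V$. By multilinearity,
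$$\Big|\int_B\Big(\Delta g-(1-V)\prod_i\frac{y_i}{\bar p}\Big)dx\Big|=\Big|\int\big(g-(1-V)\big)\,d\prod_i\mu_i\Big|\le C\gamma.\tag{11}$$

*Step 2: the boundary terms.* For $S\ne\emptyset$, consider the face where $x_j=1$ for $j\in S$ and $x_j\in(a,1)$ otherwise. On this face, the product of the distributions $G$ has density at least $(1-\theta)^n$. The last integrand in (2) equals $w+(1-k_s)\sum_{j\notin S}q_j$ there, and $1-k_s\ge\bar p$. Since the left side of (2) is at most $\gamma$, the integrals of $w$ and of $q_j$, $j\notin S$, over the face are at most $C\gamma$.

Next,
$$u_j(x)\le u_j(a,x_{-j})+\int_a^1q_j(\xi,x_{-j})\,d\xi .$$
If $S\setminus\{j\}\ne\emptyset$, the integral of $u_j$ over the face is therefore also at most $C\gamma$. The first term is controlled by (2), and the second by the preceding paragraph.

By (1), up to errors of $L^1$ norm at most $C\gamma$, we have $g(1_S,x_{-S})=U_i$ when $S=\{i\}$, and $g(1_S,x_{-S})=0$ when $|S|\ge2$. Also $g=w+\sum_i(U_i-D_i)$ exactly. Up to such an error,
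$$\Delta g=g-\sum_i\Big(1-\frac{y_i}{\bar p}\Big)U_i=w+\sum_i\frac{y_i}{\bar p}U_i-\sum_iD_i .$$
Together with (11), this proves the bound. All constants depend only on $n$ and on lower bounds for $\bar p$ and $1-\theta$. ∎

### A.2 Proof of Lemma 3

We use a Stieltjes-type integral representation, a standard device for finding the signs of derivatives.

*Step 1: the representation.* The function
$$F(z)=\frac{(z-a)(2-a-z)}{2M(z)}$$
is meromorphic on $\mathbb C\setminus(-\infty,0]$.

The denominator has no nonreal zero. Suppose that $z=|z|e^{i\vartheta}$, with $0<\vartheta<\pi$, and that $z(1-\log z)$ is real. Then $|z|=e^{1-\vartheta\cot\vartheta}>1$, and $z(1-\log z)=|z|\vartheta/\sin\vartheta>1>p$. The lower half-plane is symmetric.

On $(0,\infty)$, $M$ has exactly two zeros $a<1<a'$, both simple. Since $\log(1+\xi)<-\log(1-\xi)$ on $(0,1)$, we have $M(1+\theta)>M(1-\theta)=0$, and so $a'>2-a$. The only pole of $F$ is therefore $a'$, with residue
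$$\nu=\frac{(a'-a)(a'+a-2)}{2\log a'}>0.$$
On the upper side of the cut, $\operatorname{Im}F(-\xi+i0)=\pi\xi\,h(\xi)$, where
$$h(\xi)=\frac{\xi^2+2\xi+V}{2\big[(p+\xi-\xi\log\xi)^2+\pi^2\xi^2\big]} .$$
Also, $F$ is bounded near $0$ and is $o(|z|)$ at infinity. Cauchy's formula on a keyhole contour gives, for $z\in(0,1]$,
$$-F''(z)=2\int_0^\infty\frac{\xi\,h(\xi)}{(\xi+z)^3}\,d\xi+\frac{2\nu}{(a'-z)^3}.$$
We show in Step 2 that $h$ is nonincreasing. Since $f'=-zF''$ and $h(\infty)=0$, integration by parts then gives
$$f'(z)=\int_0^\infty\big(-h'(\xi)\big)\Big(\frac{\xi}{\xi+z}\Big)^2d\xi+\frac{2\nu z}{(a'-z)^3}.$$
Hence $f'$ is positive and convex on $(0,1]$, and $f'(0^+)=h(0)=V/(2p^2)$.

*Step 2: $h$ is nonincreasing.* Put $\ell=\log(1/\xi)$, $A=p+\xi$, and $B=V+\xi$. Differentiation shows that $-h'$ has the sign of
$$\begin{aligned}\Sigma&=(A+\xi\ell)\big(\ell B-(1+\xi)A\big)+\pi^2\xi B\\&=\xi B\ell^2+A(V-\xi^2)\ell+\pi^2\xi B-(1+\xi)A^2 .\end{aligned}$$
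We show that $\Sigma\ge0$ in three cases.

*Case 1: $\xi\ge6$.* Here $(\xi-1)\log\xi\ge\xi+1\ge A$. Therefore $A(V-\xi^2)\ell\ge A(\xi^2-1)\log\xi\ge(1+\xi)A^2$.

*Case 2: $1/6\le\xi\le6$.* By Cauchy–Schwarz and $V>p^2$, we have $A^2\le(1+\xi)B$. Hence
$$(1+\xi)A^2\le\tfrac{49}6\,\xi B\le(\pi^2-1)\xi B.$$
It remains to see that $\xi B\ell^2+A(V-\xi^2)\ell\ge-\xi B$. For $\xi\ge1$, both terms are nonnegative. For $\xi\le1$, we have $A\xi\le2B$, so their sum is at least $\xi B(\ell^2-2\ell)\ge-\xi B$.

*Case 3: $\xi\le1/6$.* Here $\ell\ge7/4$. By the first expression for $\Sigma$, it suffices to show that $\ell B\ge\frac76A$.

If $a\ge1/3$, then $1+\log(1/a)\le\frac32(2-a)$, by convexity and a check at $a=1/3$ and $a=1$. Thus $p\le\frac32V$, and $\frac76A\le\frac74B$.

If $a\le1/3$, then $V\ge\frac53a$. The tangent to the concave function $z(1-\log z)$ at $\xi/2$ gives $p\le\xi/2+a(\ell+\log2)$. Therefore
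$$\tfrac76A\le\tfrac74\xi+\tfrac76a(\ell+\log2)\le\ell\xi+\tfrac53a\ell\le\ell B.$$

*Step 3: boundary values.* Since $zF'(z)\to0$ as $z\to0$, we have $f(0)=V/(2p)$. Differentiating $2MF=2z-z^2-V$ twice at $z=1$ gives
$$F(1)=\frac{\theta^2}{2\bar p},\qquad F'(1)=0,\qquad \bar pF''(1)=F(1)-1.$$
These yield the stated values of $f(1)$ and $f'(1)$. Thus $K=\max\{f'(0),f'(1)\}$, and $f'\le K$ by convexity. Moreover,
$$f'(1)-f'(0)=\frac{(2p-1)(V-p^2)}{2p^2\bar p^{\,2}},$$
which has the sign of $2p-1$.

*Step 4: the inequality at $a$.* If $p\le1/2$, then $f(a)\ge f(0)=Kp$.

Let $p>1/2$. Differentiating $2MF=2z-z^2-V$ twice at $z=a$, and using $\bar p=\theta-aL$, gives
$$f(a)=\frac\theta L-\frac{\bar p}{2L^2}.$$
The series for $\psi$ shows that $\bar p\le\theta L/2$, so $f(a)\ge3\theta/(4L)$. Also $L\le2\sinh(L/2)=\theta/\sqrt a$, so $p-a=aL\le\theta^2/L$. It therefore suffices to prove that $K\theta\le3/4$.

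Write $\bar p=\theta^2/2+\epsilon\theta^3$. The series gives $0<\epsilon\le\frac16+\frac\theta{12}+\frac{\theta^2}4$. We have
$$K\theta=\frac{\epsilon}{(1/2+\epsilon\theta)^2}\le\frac{\epsilon}{1/4+\epsilon\theta},$$
which is at most $3/4$ whenever $(4-3\theta)\epsilon\le3/4$. Finally,
$$(4-3\theta)\epsilon\le\frac23-\frac\theta6+\frac34\theta^2(1-\theta)\le\frac23+\frac\theta{48}<\frac34.\qquad∎$$

### A.3 Proof of Lemma 5

Fix $n$ and let $p\to0$, so that $L\to\infty$. All estimates are uniform in the bids and in $b$. Positive constants $c$ and $C$ depend only on $n$ and may change from line to line.

Let $z\in[\beta,1]$, and suppose that the bids under consideration are at most $z$. For small $p$,
$$V\le na,\qquad \frac pz=O(L^{-2}),\qquad \frac z2\le M(z)\le Lz,\qquad \frac{z-p}{M(z)}\le\frac1{1-\log z}\le\frac1{2-z}.\tag{12}$$
In particular, $r\le2/z$ and $r-s=z/M\in[1/L,2]$. For $\lambda\in[0,r]$, each factor $1-\lambda X_j$ lies in $[0,2]$.

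*Step 1: the stakes.* Write
$$I_i(z)=\int_s^rP_{N\setminus i}-V\int_0^rP_{N\setminus i}.$$
Each factor of $P_{N\setminus i}$ is at least $1-\lambda(z-p)$. By (12), this affine function is at least $1/2$ at $\lambda=s$ and nonnegative at $\lambda=r$. The first integral thus lies between $2^{1-n}(r-s)/n$ and $2^{n-1}(r-s)$. The second term is $O(a/M)=o(z/M)$. Hence
$$c\,z/M(z)\le I_i(z)\le C\,z/M(z).\tag{13}$$

If $z_i>b$, then (13) gives $f_i^b\ge c/L$. At $x_i=z_i=z$, it also gives
$$T(z)\ge\frac zM\big(c(z-p)-nCp\big)>0.$$
This proves (b).

Suppose that $z_i\le b$. Since $M(b)=bL(1+o(1))$, we have $\alpha(b)=(1+o(1))/L$. Also $rX_j$ and $sX_j$ are $O(1/L)$ for bids at most $b$, so $\omega_i(b)=1+o(1)$. Thus $f_i^b=I_i(b)+o(1/L)\ge c/L$ in this case too. At $x_i=b$, identity (9) gives
$$T(b)-\frac{(b-a)\omega_i(b)}L=\sum_{j\ne i}\big(a+\alpha(b)X_j\big)\omega_j(b)\ge-Cp .$$
This proves (c).

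*Step 2: the slope.* Write $x=x_i$ and $X=x-p$, and evaluate $M$, $r$, and $s$ at $x$. Fix $j\ne i$ and let $Q=P_{N\setminus\{i,j\}}$. Then $I_j(x_i)$ equals
$$H(x)=\theta^n\int_0^r(1-\lambda X)Q(\lambda)\,d\lambda-\int_0^s(1-\lambda X)Q(\lambda)\,d\lambda .$$
Differentiate using (10) and $\theta^n=1-V$. The terms multiplied by $V$ are $O(a/x^2)$, so $H'=H_0+O(p/x^2)$, where
$$H_0=\frac{(1-sX)^2Q(s)-(1-rX)^2Q(r)}{xM}-\int_s^r\lambda Q(\lambda)\,d\lambda .$$
The $\lambda$-derivative of $(1-\lambda X)^2Q(\lambda)$ is $O(x)$ on $[0,r]$. Together with (12), this gives $|H'|\le C/x$.

For a sharper lower bound, note that $Q'\le Cp$ on $[0,r]$, because $-X_l\le p$ for every buyer $l$. Hence $Q\le Q^*:=Q(s)+Cp$ on $[s,r]$, and
$$H_0\ge Q^*\,(r-s)\left[\frac{X\big(2-(r+s)X\big)}{xM}-\frac{r+s}2\right]-\frac{Cp}{xM}.$$
Here $r+s=(2-x)/M$, and $(r+s)X\le1$ by (12). The bracket is therefore at least
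$$\frac X{xM}-\frac1M=-\frac p{xM}.$$
Since $0\le Q^*\le C$ and $r-s\le2$, we conclude that $H'\ge-Cp/x^2$.

If $X_j\ge0$, then $X_j\le x$, and the lower bound gives $X_jH'\ge-Cp/x$. If $X_j<0$, then $|X_j|\le p$, and $|H'|\le C/x$ gives the same inequality. Summing over $j\ne i$,
$$T'(x)\ge f_i^b-\frac{Cp}x\ge\frac cL-\frac C{L^2}.$$
For small $p$, this proves (a) with a smaller constant $c$. ∎
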